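# Differentiable Gumbel Top-k Sampling: A Tight Tradeoff between Error and Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based transformers draw $k$ of $n$ tokens without replacement and train the importance scores by backpropagating through a $k\times n$ selection matrix. We determine how small the gradient of this matrix can be. We consider relaxations that are locally Lipschitz in the scores and stay within mean squared error $\varepsilon$ per row of the Gumbel top-$k$ sample, listed in any order. For $n\ge 2k$ and $\varepsilon\le10^{-5}$, the smallest expected squared gradient norm per row, in the worst case over scores, is

$$\Theta\!\left(\frac{(1+\ln\min\{k,1/\varepsilon\})^2}{\varepsilon}\right).$$

An explicit sampler attains this order, and each of its rows mixes at most two tokens. Relaxations that list the sample by score need $\Omega(k^2/\varepsilon)$. If the row order is disregarded, the logarithmic factor remains for samplers whose rows are probability vectors with disjoint supports. It disappears once a token may appear in several rows.

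## 1 Introduction

The Sampling Foundational Transformer (SFT) of Nguyen et al. (2024) attends to $k$ sampled tokens instead of all $n$. Its sampler sorts the tokens by noisy importance scores and mixes each of the best $k$ with a random partner. The resulting two-token mixtures are called *duplets*. No token appears in two duplets, so no capacity is lost to repetition.

SFT aims at a sampler that is differentiable and easy to optimize, and it measures trainability by expected squared gradient norms. However, its gradient analysis covers the attention layer without sampling. The sampler itself can jump when two scores cross, and backpropagation does not see the jump. This leaves a question: if the jumps are removed, how small can the gradient be?

For $k=1$, Gumbel-softmax suggests that error $\varepsilon$ costs a squared gradient of order $1/\varepsilon$. For larger $k$ there is a second difficulty, because each chosen token must also be given a row. Even for $k=2$, passing through the sets $\{1,2\},\{1,3\},\{2,3\},\{1,2\}$ by replacing one row at a time returns the rows in the opposite order. A sampler must therefore sometimes move a token that is safely inside the sample. We show that this is forced at logarithmically many scales, and we compute its total cost.

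Put $\Lambda=1+\ln\min\{k,1/\varepsilon\}$. For $n\ge2k$, $\varepsilon\le10^{-5}$ and locally Lipschitz relaxations of the Gumbel top-$k$ sample, our contributions are:

- A lower bound of $\Omega(\Lambda^2/\varepsilon)$ on the squared gradient norm per row, with no assumption on architecture, sparsity or row order.
- A duplet sampler without replacement that attains $O(\Lambda^2/\varepsilon)$ at every score vector.
- A lower bound of $\Omega(k^2/\varepsilon)$ for relaxations that list the sample by score.
- A separation when the row order is disregarded: $\Theta(\Lambda^2/\varepsilon)$ without replacement, and $O(1/\varepsilon)$ with repetition.

Thus the duplet format of SFT suffices for an optimal sampler, but ordering the rows by score does not. Complete proofs are in Appendix B.

## 2 Related works

**Relaxed sampling.** Gumbel-softmax is due to Jang et al. (2017) and Maddison et al. (2017). Shekhovtsov (2021) analyzes its temperature tradeoff for binary variables. Gumbel top-$k$ sampling (Kool et al., 2019) was relaxed by Xie and Ermon (2019). Many top-$k$ operators return a soft membership vector (Sander et al., 2023; Vivier-Ardisson et al., 2026), which does not by itself pack the sample into $k$ rows. Goldberg et al. (2026) bound the Lipschitz constant of the inclusion probabilities by a threshold argument similar to our Lemma B.7.

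**Selection matrices.** Relaxed sorting lists tokens by score (Grover et al., 2019; Prillo and Eisenschlos, 2020; Petersen et al., 2021). Cordonnier et al. (2021) list them by index. We know of no earlier lower bound for general relaxed selection matrices whose cost per row grows with $k$.

**Memoryless assignment.** The closest earlier work is discrete. One assigns a $k$-set to $k$ positions and counts the positions that change when one element is replaced (Su and Wein, 2020). Berger et al. (2022) give a random-permutation algorithm with $O(\log k)$ expected changes. Our sampler is a continuous version of that algorithm, and its analysis uses their harmonic sum. Kuszmaul (2023) proves a lower bound that is logarithmic up to lower-order factors. Such bounds do not directly control gradients. A sampler sees real scores, and it may rearrange its rows across boundaries that depend on many scores at once.

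**Coarse differentiation.** Summing defects in the triangle inequality over scales is an idea from metric geometry (Lee and Raghavendra, 2010; Cheeger et al., 2011; Eskin et al., 2012). Balancing an error term against a squared gradient is familiar from phase transitions (Modica, 1987). Our main new step shows that assigning tokens to rows forces a defect at each scale.

## 3 Background

Let $\boldsymbol z\in\mathbb R^n$ be the importance scores, and let $\boldsymbol g$ have independent standard Gumbel entries. Let $T(\boldsymbol y)$ be the set of the $k$ largest entries of $\boldsymbol y=\boldsymbol z+\boldsymbol g$, with ties broken by index. This set is a sample without replacement with weights $e^{z_i}$. Let $\mathcal M(\boldsymbol y)$ consist of the $k!$ matrices whose rows are the one-hot vectors $\boldsymbol e_i$, $i\in T(\boldsymbol y)$, in some order.

**Definition 3.1.** A *differentiable sampler* is a measurable map $\mathbf P(\boldsymbol z,\omega)\in\mathbb R^{k\times n}$ that is locally Lipschitz in $\boldsymbol z$. The seed $\omega$ contains $\boldsymbol g$ and any further randomness, and its law does not depend on $\boldsymbol z$. The *error* and the *squared gradient norm* per row are

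$$\mathcal E(\boldsymbol z)=\frac1k\,\mathbb E\min_{\mathbf M\in\mathcal M(\boldsymbol z+\boldsymbol g)}\|\mathbf P-\mathbf M\|_F^2,\qquad \mathcal G(\boldsymbol z)=\frac1k\,\mathbb E\left\|\frac{\partial\mathbf P}{\partial\boldsymbol z}\right\|_F^2 .$$

The Jacobian is set to zero where it does not exist. We write $\bar{\mathcal E}$ and $\bar{\mathcal G}$ for the averages over $\boldsymbol z$ uniform in $[0,1]^n$. The sampler is *without replacement* if its rows are always probability vectors with pairwise disjoint supports.

In SFT, the sampled tokens are $\mathbf P\mathbf X$ and the scores are $\mathbf XW_S+B_S$. For $\mathbf X=\mathbf I_n$, the quantity $k\mathcal G$ is exactly $\mathbb E\|\partial(\mathbf P\mathbf X)/\partial W_S\|_F^2$.

Attention is insensitive to the order of its keys, so we also consider a weaker notion. An *unordered sampler* takes values in matrices modulo row permutations, and it is locally Lipschitz for the distance $\min_\Pi\|\Pi\mathbf P-\mathbf P'\|_F$. We require its rows to be almost surely distinct for each $\boldsymbol z$. Distinct rows can be labeled continuously in a neighborhood, uniquely up to a fixed permutation, so $\mathcal E$ and $\mathcal G$ remain well defined.

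## 4 Method

### 4.1 Overview

For each $\ell\le k$, row $\ell$ is reserved for token $\ell$. If that token is not selected, the row goes to a selected token of index greater than $k$, chosen by random priorities. We implement these decisions with maxima and minima of real margins. This makes them continuous without creating any new small margins.

### 4.2 Differentiable Sampling Without Replacement

Let $\mu$ be the midpoint of the $k$-th and $(k+1)$-th largest entries of $\boldsymbol y$, and define the *margins* $s_i=y_i-\mu$. Put $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

**Algorithm 1** (temperature $\tau>0$).

1. Draw independent uniform orderings $\pi_1,\dots,\pi_k$ of $\{k+1,\dots,n\}$. Initialize registers $r_i\leftarrow s_i$ for $i>k$.
2. For $\ell=1,\dots,k$, set $c\leftarrow s_\ell$. Then, for each $i$ in the order $\pi_\ell$, set
$$\lambda_{\ell i}\leftarrow\operatorname{clip}\!\left(\frac{\min\{r_i,-c\}}{\tau}\right),\qquad (c,r_i)\leftarrow(\max\{c,r_i\},\min\{c,r_i\}).$$
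3. Return the rows $\mathbf P[\ell]=\big(1-\sum_{i>k}\lambda_{\ell i}\big)\boldsymbol e_\ell+\sum_{i>k}\lambda_{\ell i}\boldsymbol e_i$.

### 4.3 Theoretical Analysis Summary

Our main result applies to every differentiable sampler.

**Theorem 4.1.** *Let $k\ge1$, $n\ge2k$ and $0<\varepsilon\le10^{-5}$. Every differentiable sampler with $\bar{\mathcal E}\le\varepsilon$ satisfies*

$$\bar{\mathcal G}\ge10^{-10}\,\Lambda^2/\varepsilon .$$

*The same holds for every unordered sampler without replacement.*

The proof has four steps:

- **Step 1:** Let the scores vary with a point in a plane, and round $\mathbf P$ to a matching between rows and tokens.
- **Step 2:** Show that on a triangle of size $t$, at least a constant times $tk$ rows or tokens take three different states, in expectation.
- **Step 3:** Convert each such row or token into a strict triangle inequality along a line.
- **Step 4:** Integrate over $t$. The defects telescope, while every scale contributes equally.

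Algorithm 1 shows that the bound is tight.

**Theorem 4.2.** *Let $n>k\ge1$, $0<\varepsilon\le1$ and $\tau=\varepsilon/(80\Lambda)$. Algorithm 1 is a differentiable sampler without replacement, and each row has at most two nonzero entries. For every $\boldsymbol z\in\mathbb R^n$,*

$$\mathcal E(\boldsymbol z)\le\varepsilon,\qquad \mathcal G(\boldsymbol z)\le25600\,\Lambda^2/\varepsilon .$$

The last two results show the effect of fixing the order and of allowing repetition.

**Theorem 4.3.** *Let $n\ge2k$ and $0<\varepsilon\le10^{-5}$. Let $\mathbf M^{\downarrow}$ list $T(\boldsymbol y)$ by decreasing $y_i$. If a differentiable sampler has $\mathbb E\|\mathbf P-\mathbf M^{\downarrow}\|_F^2\le\varepsilon k$ for $\boldsymbol z$ uniform in $[0,1]^n$, then $\bar{\mathcal G}\ge c_0k^2/\varepsilon$, where $c_0>0$ is an absolute constant.*

**Theorem 4.4.** *Let $n>k\ge1$ and $0<\varepsilon\le1$. There is an unordered sampler whose rows are probability vectors with at most two nonzero entries, in which only token 1 can appear in several rows, such that $\mathcal E(\boldsymbol z)\le\varepsilon$ and $\mathcal G(\boldsymbol z)\le400/\varepsilon$ for every $\boldsymbol z$.*

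### 4.4 Complexity Analysis

The margins take $O(n)$ operations by linear-time selection. Each pass of Algorithm 1 is a prefix maximum, which takes $O(n)$ work and $O(\log n)$ parallel depth. The total work is $O(nk)$, the size of the attention matrix of SFT. The $k$ passes run sequentially.

## 5 Conclusion

For $n\ge2k$ and small error, we have determined the optimal squared gradient norm of Lipschitz relaxations of Gumbel top-$k$ sampling up to an absolute constant. Duplets attain it, and they improve on score-ordered relaxations by a factor of order at least $k^2/\Lambda^2$.

**Limitations and Future Works.**

- The constants are far apart, and we report no experiments.
- We measure the forward error and the Jacobian of the selection matrix. The gradient of a particular loss may be smaller.
- The error refers to the sample generated by $\boldsymbol z+\boldsymbol g$. Other couplings of the same distribution are not covered.
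- Discontinuous samplers, including the original SFT sampler and straight-through estimators, fall outside Definition 3.1. The lower bound limits their locally Lipschitz replacements.

## A Notations

| Symbol | Meaning |
|---|---|
| $f(x)=e^{-x}\exp(-e^{-x})$ | Gumbel density |
| $\bar F(x)=1-\exp(-e^{-x})$ | Gumbel upper tail |
| $S\triangle T$ | Symmetric difference |
| $\lvert w\rvert$ | Euclidean length of $w\in\mathbb R^2$ |
| Vertex | One of the $k$ rows or $n$ tokens |

We identify a matrix in $\mathcal M(\boldsymbol y)$ with a matching between the rows and the tokens of $T(\boldsymbol y)$.

## B Theoretical Analysis

In Sections B.1 to B.3, assume $n\ge2k$ and $0<\varepsilon\le10^{-5}$. Fix a differentiable sampler and a measurable choice $\mathbf M(\boldsymbol z,\omega)\in\mathcal M(\boldsymbol z+\boldsymbol g)$ such that

$$\mathbb E\|\mathbf P-\mathbf M\|_F^2\le\varepsilon k\qquad\text{for }\boldsymbol z\text{ uniform in }[0,1]^n .$$

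For Theorem 4.1, $\mathbf M$ is a nearest element of $\mathcal M$. For Theorem 4.3, it is $\mathbf M^\downarrow$. Write $G=\bar{\mathcal G}$, which we may assume is finite.

### B.1 A Random Plane of Scores

Take $\phi_i$ uniform in $\mathbb R/2\mathbb Z$ and $v_i=(v_{i1},v_{i2})$ uniform in $\{-1,1\}^2$, all independent of each other and of $\omega$. For $p\in\mathbb R^2$, define

$$z_i(p)=\operatorname{dist}\big(\phi_i+\langle v_i,p\rangle,\,2\mathbb Z\big).$$

Each $\boldsymbol z(p)$ is uniform in $[0,1]^n$. The law of this random field is invariant under translations of $p$. We use the same seed $\omega$ at all points, and write $\boldsymbol y(p)$, $T(p)$, $\mathbf P(p)$ and $\mathbf M(p)$ for the resulting objects.

The *state* of a vertex at $p$ is its partner in $\mathbf M(p)$, or a special symbol if it is unmatched. Let $D(p,q)$ count the vertices whose states at $p$ and $q$ differ, and put

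$$d(w)=\tfrac1k\,\mathbb E\,D(p,p+w).$$

This does not depend on $p$. The function $d$ is even and subadditive. Each changed row accounts for at most two changed tokens, so

$$D(p,q)\le\tfrac32\|\mathbf M(p)-\mathbf M(q)\|_F^2\le3k. \tag{1}$$

**Lemma B.1.** *For all $w\in\mathbb R^2$, we have $d(w)\le9\varepsilon+\frac92|w|^2G$.*

*Proof.* Along the path $t\mapsto\boldsymbol z(tw)$, coordinate $i$ has velocity $\sigma_i\langle v_i,w\rangle$, where $\sigma_i=\pm1$ is the current slope of the distance function. For fixed $t$, the positions and slopes are independent of $(v_i)_i$. The variables $\langle v_i,w\rangle$ are independent and centered, with variance $|w|^2$.

By Rademacher's theorem, $\mathbf P(\cdot,\omega)$ is almost surely differentiable at the uniform point $\boldsymbol z(tw)$. The chain rule gives $\mathbb E\|\frac{d}{dt}\mathbf P(tw)\|_F^2=|w|^2kG$. The path $t\mapsto\mathbf P(tw)$ is Lipschitz on $[0,1]$, so Cauchy–Schwarz and Fubini give

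$$\mathbb E\|\mathbf P(w)-\mathbf P(0)\|_F^2\le|w|^2kG.$$

Hence $\mathbb E\|\mathbf M(w)-\mathbf M(0)\|_F^2\le3k(2\varepsilon+|w|^2G)$. Now apply (1). ∎

**Lemma B.2.** *If $d(w)\ge\delta\ge18\varepsilon$, then $\sqrt{\varepsilon G}\ge\delta/(18|w|)$.*

*Proof.* Let $N=\lfloor\delta/(18\varepsilon)\rfloor\ge\delta/(36\varepsilon)$. By subadditivity and Lemma B.1,

$$\delta\le N\,d(w/N)\le\frac\delta2+\frac{9|w|^2G}{2N}.$$

Thus $G\ge\delta N/(9|w|^2)\ge\delta^2/(324|w|^2\varepsilon)$. ∎

**Lemma B.3.** *We have $\sqrt{\varepsilon G}\ge1/1800$.*

*Proof.* Let $\rho(x)$ be the probability that token $i$ is selected when $z_i=x\in[0,1]$ and the other scores are uniform. The variables $e^{-y_j}$ are independent exponential clocks with rates $e^{z_j}$, and the first $k$ to ring are selected.

Condition on the other scores and on the order in which the other clocks ring. Let $W_j$ be their total remaining rate after $j$ rings. For $0\le j<k$ we have $n-k\le W_j\le e(n-1)$. By memorylessness,

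$$1-\rho(x)=\mathbb E\prod_{j=0}^{k-1}\frac{W_j}{W_j+e^x}.$$

The product is at least $\exp(-ek/(n-k))\ge e^{-e}$. Differentiating,

$$\rho'(x)=\mathbb E\left[\prod_{j=0}^{k-1}\frac{W_j}{W_j+e^x}\cdot\sum_{j=0}^{k-1}\frac{e^x}{W_j+e^x}\right]\ge e^{-e-1}\frac kn .$$

At $w=(1,0)$ we have $z_i(w)=1-z_i(0)$ for all $i$. Therefore

$$\Pr[i\in T(0)\triangle T(w)]\ge\mathbb E\,|\rho(z_i(0))-\rho(1-z_i(0))|\ge\frac{e^{-e-1}k}{2n}.$$

Summing over $i$ gives $d(w)\ge1/100$. Apply Lemma B.2. ∎

### B.2 Three States at Every Scale

Choose $\theta$ with $\Pr[y_i(p)>\theta]=k/n$, and let $S(p)=\{i:y_i(p)>\theta\}$. Unlike $T(p)$, this set is determined token by token.

**Lemma B.4.** *We have $\mathbb E|S(p)\triangle T(p)|\le\sqrt k$, and $f\ge k/(7n)$ on $[\theta-1,\theta]$.*

*Proof.* One of the two sets contains the other, and $|S(p)|$ is binomial with mean $k$ and variance at most $k$. This proves the first claim.

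Since $g_i\le y_i\le g_i+1$, we have $\bar F(\theta)\le k/n\le\bar F(\theta-1)\le e^{1-\theta}$. Together with $k/n\le1/2$, this gives $k/(en)\le e^{-\theta}\le\ln2$. For $x\in[\theta-1,\theta]$, write $e^{-x}=\beta e^{-\theta}$ with $\beta\in[1,e]$. Then

$$f(x)\ge e^{-\theta}\beta2^{-\beta}\ge0.41\,\frac{k}{en}\ge\frac k{7n}.\qquad∎$$

For $t>0$, consider the points

$$A=(0,0),\qquad B=(t,0),\qquad C=(0,t).$$

Let $R(t)$ be the number of vertices whose states at $A$, $B$ and $C$ are pairwise different.

Call token $i$ *central* if $z_i(A)\in[1/3,2/3]$. Let $\sigma_i$ now denote its slope at $A$. For $t\le1/3$, a central token satisfies

$$y_i(B)=y_i(A)+t\sigma_iv_{i1},\qquad y_i(C)=y_i(A)+t\sigma_iv_{i2}. \tag{2}$$

**Lemma B.5.** *If $336/\sqrt k\le t\le1/3$, then $\mathbb E\,R(t)\ge tk/168$.*

*Proof.* The symmetric difference of the matchings $\mathbf M(A)$ and $\mathbf M(B)$ consists of vertex-disjoint alternating paths and cycles. Every row is matched in both. Hence each path joins a token of $T(A)\setminus T(B)$ to a token of $T(B)\setminus T(A)$, and every such token ends a path.

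We first show the following claim.

*If both ends of a path lie in $T(C)$, or neither does, then the path contains a vertex counted by $R(t)$.*

Every vertex of the path has different states at $A$ and $B$. Suppose none is counted. Then each vertex agrees at $C$ with exactly one of $A$ and $B$. For a path edge from $\mathbf M(A)$, either endpoint agrees with $A$ exactly when that edge belongs to $\mathbf M(C)$. The same holds with $B$ in place of $A$. So adjacent vertices make the same choice, and the whole path agrees with $A$ or with $B$. In either case $T(C)$ contains exactly one end. This proves the claim.

Next we count such paths. Call token $i$ *leaving* if it is central, $y_i(A)\in(\theta,\theta+t)$, and $\sigma_iv_{i1}=-1$. For a central token, the second condition places $g_i$ in an interval of length $t$ inside $[\theta-1,\theta]$. By Lemma B.4, the expected number of leaving tokens is at least

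$$n\cdot\frac13\cdot\frac{tk}{7n}\cdot\frac12=\frac{tk}{42}.$$

By (2), leaving tokens lie in $S(A)\setminus S(B)$. By Lemma B.4, the expected number of them in $T(A)\setminus T(B)$ is at least $tk/42-2\sqrt k$. Each of these starts its own path.

Condition on $\omega$, on all $\phi_j$, and on all $v_{j1}$. This fixes the paths and the leaving tokens, while the signs $v_{j2}$ remain independent and uniform. Whether $j\in S(C)$ now depends only on $v_{j2}$. By (2), a leaving token lies in $S(C)$ with probability exactly $1/2$. So with probability $1/2$, the two ends of its path are both in $S(C)$ or both outside it.

Replacing $S(C)$ by $T(C)$ affects at most $|S(C)\triangle T(C)|$ paths. The claim therefore gives

$$\mathbb E\,R(t)\ge\frac12\Big(\frac{tk}{42}-2\sqrt k\Big)-\sqrt k=\frac{tk}{84}-2\sqrt k\ge\frac{tk}{168}.\qquad∎$$

To turn three states into a defect along a line, we use a triangle together with its midpoints and centroid. Put

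$$A'=B+C-A,\quad B'=C+A-B,\quad C'=A+B-C,\quad O=\tfrac13(A+B+C).$$

The following six triples are collinear, with the middle point listed second:

$$(B',A,C'),\ (C',B,A'),\ (A',C,B'),\ (A,O,A'),\ (B,O,B'),\ (C,O,C'). \tag{3}$$

**Lemma B.6.** *Color these seven points so that $A$, $B$ and $C$ have different colors. Then in some triple of (3), the color of the middle point differs from the colors of both ends.*

*Proof.* Suppose not. By the first three triples, the colors of $A,B,C$ all occur among $A',B',C'$, so each occurs there exactly once. Any color therefore appears on at most two of the six points $A,B,C,A',B',C'$. By the last three triples, the color of $O$ appears in each of the disjoint pairs $\{A,A'\}$, $\{B,B'\}$ and $\{C,C'\}$. This is a contradiction. ∎

### B.3 Proof of Theorem 4.1

For a triple $(p,q,r)$, each vertex contributes a nonnegative amount to $D(p,q)+D(q,r)-D(p,r)$. It contributes at least 1 if its state at $q$ differs from its states at both $p$ and $r$. Apply Lemma B.6 to the states of each vertex. Then $R(t)$ is at most the sum of these expressions over the six triples in (3).

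Define the direction sets

$$U=\{(1,-1),(0,1),(1,0)\},\qquad V=\tfrac13\{(1,1),(-2,1),(1,-2)\}.$$

Their squared lengths sum to $4$ and $4/3$, respectively. Taking expectations gives $\frac1k\mathbb E\,R(t)\le\Delta(t)$ for all $t>0$, where

$$\Delta(t)=\sum_{w\in U}\big[2d(tw)-d(2tw)\big]+\sum_{w\in V}\big[d(tw)+d(2tw)-d(3tw)\big].$$

In particular, $\Delta\ge0$.

Fix $h>0$ and put $I_j(w)=\int_{jh}^\infty d(tw)\,t^{-2}\,dt$. These integrals are finite by (1). A change of variables gives $\int_h^\infty d(jtw)\,t^{-2}\,dt=jI_j(w)$. For $i<j$, Lemma B.1 gives

$$I_i(w)-I_j(w)\le\frac{9\varepsilon}{h}\Big(\frac1i-\frac1j\Big)+\frac92(j-i)|w|^2Gh .$$

Thus a direction $w\in U$ contributes to $\int_h^\infty\Delta(t)\,t^{-2}\,dt$ the amount

$$2(I_1-I_2)\le9\varepsilon/h+9|w|^2Gh,$$

and a direction $w\in V$ contributes

$$(I_1-I_3)+2(I_2-I_3)\le9\varepsilon/h+18|w|^2Gh.$$

Summing over the six directions,

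$$\int_h^\infty\frac{\Delta(t)}{t^2}\,dt\le\frac{54\varepsilon}{h}+60Gh. \tag{4}$$

Choose $h=\sqrt{\varepsilon/G}$, so that the right side of (4) equals $114\sqrt{\varepsilon G}$. By Lemma B.3, $h\le1800\varepsilon\le336\sqrt\varepsilon$.

Let $m=\min\{k,1/\varepsilon\}$. Every $t\in[336/\sqrt m,\,1/3]$ satisfies $t\ge h$ and, by Lemma B.5, $\Delta(t)\ge t/168$. Hence

$$114\sqrt{\varepsilon G}\ge\frac1{168}\ln\frac{\sqrt m}{1008}.$$

If the interval is empty, the right side is negative and the inequality still holds. Rearranging and using Lemma B.3 again,

$$\Lambda=1+\ln m\le38304\sqrt{\varepsilon G}+15\le10^5\sqrt{\varepsilon G}.$$

This proves the bound for differentiable samplers.

Now take an unordered sampler without replacement. Its rows are distinct at every input. On matrices with distinct rows, the quotient by row permutations is a covering map and a local isometry. Since $\mathbb R^n$ is simply connected, for each $\omega$ the sampler lifts to a locally Lipschitz map into $\mathbb R^{k\times n}$. Ordering the rows lexicographically at $\boldsymbol z=0$ fixes the lift measurably. It has the same $\mathcal E$ and $\mathcal G$, so the bound applies. ∎

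### B.4 Proof of Theorem 4.2

Call a real number *small* if its absolute value is less than $\tau$. Let $u$ be the number of small margins $s_i$.

**Lemma B.7.** *For every $\boldsymbol z$ and $0<\tau\le1/2$, we have $\mathbb E\,u\le5\tau k$.*

*Proof.* Almost surely there are no ties. Let $b_i$ be the $k$-th largest of the $y_j$ with $j\ne i$. It is independent of $y_i$, and $i\in T$ exactly when $y_i>b_i$.

If $i\in T$, then $\mu\le(y_i+b_i)/2$. If $i\notin T$, then $\mu\ge(y_i+b_i)/2$. In both cases $|y_i-b_i|\le2|s_i|$.

The Gumbel hazard rate is $f(x)/\bar F(x)=e^{-x}/(\exp(e^{-x})-1)\le1$. Hence

$$\bar F(x-2\tau)-\bar F(x+2\tau)\le(e^{2\tau}-e^{-2\tau})\bar F(x)\le5\tau\bar F(x).$$

Taking $x=b_i-z_i$ gives $\Pr[|s_i|<\tau]\le5\tau\Pr[i\in T]$. Sum over $i$. ∎

**Continuity and supports.** Each margin is 2-Lipschitz in $\boldsymbol z$ for the maximum norm. Maxima, minima and negation preserve this bound, so each $\lambda_{\ell i}$ is $(2/\tau)$-Lipschitz.

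A weight $\lambda_{\ell i}$ is positive exactly when $c<0<r_i$ at its step, and immediately afterwards $r_i<0<c$. The value $c$ never decreases within a pass, and $r_i$ never increases. So for each $\ell$ at most one $\lambda_{\ell i}$ is positive, and the same holds for each $i$. The rows are therefore probability vectors with disjoint supports of size at most two. This holds for every input.

**The underlying matching.** Almost surely, exactly $k$ margins are positive and the rest are negative. Call a token $i>k$ *waiting* while $r_i>0$. Initially, the number of waiting tokens equals the number of $\ell\le k$ with $s_\ell<0$.

If $s_\ell>0$, pass $\ell$ changes no signs and $\mathbf P[\ell]=\boldsymbol e_\ell$. We assign token $\ell$ to row $\ell$.

If $s_\ell<0$, the first waiting token $i$ in the order $\pi_\ell$ receives a positive weight and stops waiting. No other register changes sign. We assign token $i$ to row $\ell$.

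These assignments define a matrix $\mathbf M\in\mathcal M(\boldsymbol y)$. Let $N$ be the number of rows in which $\mathbf P$ and $\mathbf M$ differ.

**Counting inexact rows.** Condition on $\boldsymbol y$. The updates only exchange values, so at any time at most $u$ registers hold small values.

Consider a pass with $s_\ell\le-\tau$ that starts with $j$ waiting tokens. At its start, at least $j$ registers hold values greater than $-\tau$. If the first of these in the order $\pi_\ell$ holds a value at least $\tau$, then $c\le-\tau$ at that step. The weight is then 1 and the row is exact. Since $\pi_\ell$ is uniform and independent of the earlier passes, the row is inexact with probability at most $\min\{1,u/j\}$.

Each value of $j$ occurs in at most one such pass. At most $u$ further rows have a small $s_\ell$. Hence

$$\mathbb E[N\mid\boldsymbol y]\le u+\sum_{j=1}^k\min\{1,u/j\}.$$

Put $h=5\tau=\varepsilon/(16\Lambda)$ and $\Lambda_h=1+\ln\min\{k,1/h\}$. By Lemma B.7 and Jensen's inequality,

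$$\mathbb E\,N\le hk+\sum_{j=1}^k\min\{1,hk/j\}.$$

The sum is at most $hk(1+\ln k)$. It is also at most $\int_0^k\min\{1,hk/x\}\,dx=hk(1+\ln(1/h))$. Since $\Lambda_h\le\Lambda+\ln(16\Lambda)\le4\Lambda$, we obtain

$$\mathbb E\,N\le2hk\Lambda_h\le8hk\Lambda=\varepsilon k/2 .$$

**Error and gradient.** Each inexact row has squared error at most 2, so $\mathcal E(\boldsymbol z)\le\varepsilon$.

The matrix $\mathbf P$ is a Lipschitz function of $\boldsymbol y$, which has a density. So it is almost surely differentiable. At a point of differentiability, an entry equal to 0 or 1 is at an extremum and has zero gradient. Only the two nonzero entries of each inexact row contribute, and each has a gradient of Euclidean norm at most $2/\tau$. Therefore

$$\mathcal G(\boldsymbol z)\le\frac{8}{\tau^2}\cdot\frac\varepsilon2=\frac{25600\,\Lambda^2}{\varepsilon}.\qquad∎$$

### B.5 Score Order and Repetition

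*Proof of Theorem 4.3.* Use the setting of Section B.1 with $\mathbf M=\mathbf M^\downarrow$. If $k<5544^2$, the claim follows from Lemma B.3 with a small enough $c_0$. Otherwise take $t=1/k$, with $A$ and $B$ as in Section B.2.

Call token $i$ *mobile* if it is central, $y_i(A)\in(\theta,\theta+1/3)$, and $|y_j(B)-y_i(A)|<t$ for some $j\ne i$. By Lemma B.4, the first two conditions hold with probability at least $k/(63n)$.

The variables $y_j(B)$, $j\ne i$, are independent of each other and of token $i$. Their density at $x$ is $\int_{x-1}^xf$, which is at least $k/(21n)$ when $|x-\theta|\le2/3$. Given the first two conditions, the third therefore has probability at least

$$1-\Big(1-\frac{2}{21n}\Big)^{n-1}\ge1-e^{-1/21}\ge\frac1{22}.$$

So the expected number of mobile tokens is at least $k/1386$.

Neither the mobility of $i$ nor its rank at $A$ depends on $v_{i1}$. By (2), the two values of $v_{i1}$ give a mobile token two different ranks at $B$. Its rank thus changes with probability at least $1/2$. If it also lies in $T(A)$, its state changes. Mobile tokens lie in $S(A)$, so Lemma B.4 gives

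$$d\big((1/k,0)\big)\ge\frac1{2772}-\frac1{\sqrt k}\ge\frac1{5544}.$$

Since $18\varepsilon\le1/5544$, Lemma B.2 yields $\sqrt{\varepsilon G}\ge k/99792$. ∎

*Proof of Theorem 4.4.* Let $\tau=\varepsilon/10$ and $\lambda_i=\operatorname{clip}(s_i/\tau)$. Output the unordered rows

$$\lambda_i\boldsymbol e_i+(1-\lambda_i)\boldsymbol e_1,\qquad i\in T(\boldsymbol y).$$

They are almost surely distinct, and only token 1 can appear in several of them.

For two inputs $\boldsymbol y$ and $\boldsymbol y'$, pair the rows that belong to the same token, and pair the remaining rows arbitrarily. A token of $T(\boldsymbol y)\setminus T(\boldsymbol y')$ has weight zero at $\boldsymbol y'$, so its weight at $\boldsymbol y$ is at most $2\|\boldsymbol y-\boldsymbol y'\|_\infty/\tau$. The same holds with the inputs exchanged. Paired rows thus differ by $O(\|\boldsymbol y-\boldsymbol y'\|_\infty/\tau)$, and the unordered output is Lipschitz.

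At most $u$ rows are inexact. As in Section B.4, each contributes at most 2 to the squared error and at most $8/\tau^2$ to the squared gradient norm. Lemma B.7 gives $\mathcal E(\boldsymbol z)\le10\tau=\varepsilon$ and $\mathcal G(\boldsymbol z)\le40/\tau=400/\varepsilon$. ∎
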